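\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\Lr}{\mathrm{L}}
\newcommand{\Pv}{\mathrm{P}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Convergence Proof for Assisted Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In assisted learning, a learner and a service provider take turns training one
model on their own data, and each turn keeps the checkpoint with the smallest
global loss. Chen, Zhou, Ding and Zhou introduced this algorithm, AssistDeep,
together with a theorem that it reaches approximately stationary points of smooth
nonconvex losses. We prove the theorem from a single first-order expansion that
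serves both parties. The proof needs no Lipschitz constant and never asks which
checkpoint was selected. It also covers sparse checkpoints, and the case, missed
by the original proof, in which the learner's last iterate is selected. We take
the local losses to be continuously differentiable, and show that the theorem is
false if they are merely differentiable. Separately, we recover the original rate
in a few lines from the hypotheses that the original proof uses.
\end{abstract}

\section{Introduction}

An organization with scarce or imbalanced data may want help from a partner whose
data it is not allowed to see. For this situation, \citet{chen2023} proposed
AssistDeep. The organization (the learner) and the partner (the provider)
alternately train a common model. They exchange checkpoints and loss values, and
each continues from the received checkpoint with the smallest global loss.

The main theorem of \citet{chen2023} states that, with full gradients and a
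learning rate of order $R^{-1/2}$, the smallest global gradient norm over $R$
rounds tends to zero. The apparent obstacle is that the selected checkpoint may lie
anywhere on a local trajectory. The original proof studies the gradients at that
checkpoint and then carries the information back to the start of the round. The
goal of this work is to show that the selected checkpoint need not be studied at
all.

\subsection{Our Contributions}

We give a short proof of the convergence theorem (Theorem~\ref{thm:main}). Let
$f=f_\Lr+f_\Pv$ be the global loss and $\eta$ the learning rate. To first order, a
step of party $i$ lowers $f$ by $\eta\ip{\nabla f}{\nabla f_i}$. The best
checkpoint does at least as well, and the two amounts add up to
$\eta\|\nabla f\|^2$. Since $f$ is bounded below, $\nabla f$ cannot stay large.

We also settle which hypotheses are needed. The original statement leaves the
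regularity of the local losses unspecified, and we take their gradients to be
continuous. Without continuity the statement is false
(Proposition~\ref{prop:example}). The original proof avoids continuity only because
it uses an inequality that can fail when the learner's last iterate is selected. If
that inequality is granted, the original rate follows by adding two inequalities,
with the same constants and without continuity (Proposition~\ref{prop:rate}). The
proof of Theorem~\ref{thm:main} uses neither proposition.

\subsection{Related Work}

\textbf{Assisted learning.}
The subject began with \citet{xian2020}, whose parties hold different features of
the same samples; see also \citet{diao2022}. In the setting of \citet{chen2023} they
hold different samples. The algorithm, the convergence claim and the
bound~\eqref{eq:rate} below all come from that paper. Its appendix contains the
only earlier convergence argument for AssistDeep that we know of.

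\textbf{Incremental gradient methods.}
Without checkpoint selection, AssistDeep is an incremental gradient method.
Treating one pass over the components as a full gradient step with a small error is
a classical idea \citep{solodov1998,bertsekas2000}, and we borrow it. Rates for
components with Lipschitz gradients are given by \citet{li2023} and
\citet{koloskova2024}. These results do not directly cover AssistDeep, where
selection may keep many steps of one party and none of the other. We therefore
apply the idea to the decrease of the loss rather than to the displacement of the
model.

\textbf{Finite time horizons.}
Fixing the total time $N\eta$ while $\eta\to0$ is the device behind the ODE method
\citep{ljung1977}, used with constant step sizes by \citet{josz2023}. The closest
use to ours is that of \citet[Theorem~3.8]{josz2024}, who show that random
reshuffling reaches approximate stationarity without assuming bounded iterates. We
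borrow the finite horizon, but need no differential equation or tracking lemma.

\section{Assisted Deep Learning}

This section recalls the setting of \citet{chen2023} and states our results. The
subscripts $\Lr$ and $\Pv$ refer to the learner and the provider.

\subsection{Problem Formulation}

The parties have differentiable local losses
$f_\Lr,f_\Pv:\mathbb{R}^d\to\mathbb{R}$. Starting from a model $\theta^0$, they
seek to minimize $f=f_\Lr+f_\Pv$. We use the Euclidean norm and write
$\Delta=f(\theta^0)-\inf f$.

\subsection{AssistDeep with Full Gradients}

Fix numbers of local steps $T,T'\ge1$ and checkpoint sets
$\mathcal T\subseteq\{0,\dots,T\}$ and $\mathcal T'\subseteq\{0,\dots,T'\}$, each
containing $0$ and at least one positive index. Round $r=1,\dots,R$ has two phases.
\begin{enumerate}
\item The learner sets $\theta_0=\theta^{r-1}$ and takes $T$ steps
$\theta_{t+1}=\theta_t-\eta\nabla f_\Lr(\theta_t)$. The phase ends at a minimizer
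$y^r$ of $f$ over $\{\theta_t:t\in\mathcal T\}$.
\item The provider sets $\theta_0=y^r$ and takes $T'$ steps
$\theta_{t+1}=\theta_t-\eta\nabla f_\Pv(\theta_t)$. The phase ends at a minimizer
$\theta^r$ of $f$ over $\{\theta_t:t\in\mathcal T'\}$.
\end{enumerate}
Ties are broken arbitrarily. The proof of \citet{chen2023} takes every iterate to be
a checkpoint, while their experiments use sparse sets. We allow both.

\subsection{Convergence Analysis}

The following is Assumption~1 of \citet{chen2023}.

\begin{assumption}\label{as:main}
(i) The function $f$ is bounded below, and $\nabla f$ is $L$-Lipschitz.
(ii) A constant $G$, independent of $R$, bounds $\|\nabla f_\Lr\|$,
$\|\nabla f_\Pv\|$ and $\|\nabla f\|$ at every model that the algorithm generates.
\end{assumption}

We now state the main result. All proofs are in the appendix.

\begin{theorem}\label{thm:main}
Suppose that the local losses are continuously differentiable and that
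Assumption~\ref{as:main} holds. If the learning rate $\eta=\eta_R>0$ satisfies
$\eta\to0$ and $R\eta\to\infty$, then
\[
\min_{0\le r\le R-1}\|\nabla f(\theta^r)\|\longrightarrow0
\qquad\text{as }R\to\infty .
\]
In particular, this holds when $\eta$ is any fixed positive multiple of
$(RLTG^2)^{-1/2}$.
\end{theorem}

The last sentence is the theorem of \citet{chen2023}. Our proof does not use the
Lipschitz condition in Assumption~\ref{as:main}.

The original proof also displays a bound for finite $R$. It derives this bound from
the claim that one more learner step cannot improve on the selected model:
\begin{equation}\label{eq:tacit}
f(y^r)\le f\bigl(y^r-\eta\nabla f_\Lr(y^r)\bigr).
\end{equation}
Selection guarantees \eqref{eq:tacit} when the next iterate is also a checkpoint,
but not when $y^r$ is the last iterate. For instance, if $f_\Lr=f_\Pv$ and
$\eta\le1/L$, then \eqref{eq:tacit} fails whenever $\nabla f(y^r)\ne0$. Case~(a)
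below recovers the bound wherever the original argument is valid, with no
continuity assumption on the local gradients. Case~(b) replaces \eqref{eq:tacit}
by a condition on the losses.

\begin{proposition}\label{prop:rate}
Suppose that Assumption~\ref{as:main} holds and $1\in\mathcal T'$. Suppose also
that either (a) inequality~\eqref{eq:tacit} holds in every round, or (b)
$1\in\mathcal T$ and $\nabla f_\Pv$ is $L$-Lipschitz. Then, for all $\eta>0$ and
$R\ge1$,
\begin{equation}\label{eq:rate}
\frac1R\sum_{r=0}^{R-1}\|\nabla f(\theta^r)\|^2
\le\frac{\Delta}{\eta R}+3\eta LTG^2 .
\end{equation}
\end{proposition}

Finally, Assumption~\ref{as:main} alone does not imply convergence, so the word
``continuously'' cannot be deleted from Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:example}
Let $d=1$, $\theta^0=0$ and $T,T'\ge1$, and let every iterate be a checkpoint.
There is a smooth $f$ with the following property. For every $c>0$, it is a sum of
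two differentiable losses that satisfy Assumption~\ref{as:main} with $G=2$, and for
which the run with $\eta=c/\sqrt R$ has $\min_{0\le r\le R-1}|f'(\theta^r)|=2$ for
all large $R$.
\end{proposition}

Since $\Delta$, $L$ and $G$ do not depend on $c$, this includes the learning rate
$\eta=\sqrt{\Delta/(3RLTG^2)}$ chosen in the original proof.

\subsection{Comparison with the Original Proof}

Before summing over rounds, the original proof chains three different estimates. It
first bounds the alignment of $\nabla f_\Lr$ with $\nabla f$ at the selected model
$y^r$. It inserts this bound into a descent estimate for the provider. It then
moves the resulting gradient norm from $y^r$ to $\theta^{r-1}$ by expanding a square
and bounding the cross term.

The proof of Theorem~\ref{thm:main} replaces all three by the one
expansion~\eqref{eq:step}, centered at $\theta^{r-1}$ and identical for the two
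parties. Its only tools are the mean value theorem and uniform continuity on a ball.
Because it never locates the selected model, last iterates and sparse checkpoints
need no separate treatment.

\section{Conclusion}

AssistDeep converges because the first-order gains of the two parties add up to the
squared global gradient, and checkpoint selection preserves those gains. Like the
original analysis, ours is limited to full gradient updates. Stochastic local
training is a natural next case to study.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\tau>0$ and consider only the first $N=\lfloor\tau/\eta\rfloor$ rounds; for
large $R$ we have $1\le N\le R$. Each step has length at most $\eta G$. So the
models of a round stay within $\eta(T+T')G=o(1)$ of its starting point, and all $N$
rounds stay in the closed ball of radius $\tau(T+T')G$ about $\theta^0$. This ball
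does not depend on $R$, and the gradients are bounded and uniformly continuous on
it.

Consider round $r\le N$. Put $x=\theta^{r-1}$ and
$a_i=\ip{\nabla f(x)}{\nabla f_i(x)}$ for $i\in\{\Lr,\Pv\}$. By the mean value
theorem, each step of party $i$ satisfies, for some $\xi$ on the segment from
$\theta_t$ to $\theta_{t+1}$,
\begin{equation}\label{eq:step}
f(\theta_t)-f(\theta_{t+1})
=\eta\ip{\nabla f(\xi)}{\nabla f_i(\theta_t)}
=\eta a_i+o(\eta).
\end{equation}
By the first paragraph, the error is uniform over all steps of the $N$ rounds.

Thus checkpoint $t$ improves on the start of its phase by $t\eta a_i+o(\eta)$. Some
checkpoint has $ta_i\ge a_i$: take $t\ge1$ if $a_i\ge0$, and $t=0$ otherwise. Hence
the best checkpoint lowers $f$ by at least $\eta a_i-o(\eta)$. Adding the two phases
and using $a_\Lr+a_\Pv=\|\nabla f(x)\|^2$ gives
\[
f(\theta^{r-1})-f(\theta^r)\ge\eta\|\nabla f(\theta^{r-1})\|^2-o(\eta).
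\]
Sum over $r\le N$ and divide by $N\eta$, which tends to $\tau$. We obtain
\[
\limsup_{R\to\infty}\ \min_{0\le r\le R-1}\|\nabla f(\theta^r)\|^2
\le\frac{\Delta}{\tau}.
\]
Since $\tau$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}

We use the standard inequality $f(u+v)\le f(u)+\ip{\nabla f(u)}{v}+\frac L2\|v\|^2$,
valid whenever $\nabla f$ is $L$-Lipschitz \citep[Lemma~1.2.3]{nesterov2004}. Write
$x=\theta^{r-1}$, $y=y^r$ and $z=\theta^r$. Then $f(y)\le f(x)$ and
$\|x-y\|\le\eta TG$. Since $1\in\mathcal T'$,
\begin{equation}\label{eq:provider}
f(z)\le f\bigl(y-\eta\nabla f_\Pv(y)\bigr).
\end{equation}

Case~(a) condenses the argument of \citet{chen2023}. Adding \eqref{eq:tacit} to
\eqref{eq:provider} and applying the standard inequality to both right-hand sides
gives
\[
f(z)\le f(y)-\eta\|\nabla f(y)\|^2+\eta^2LG^2 .
\]
In case~(b), adding $f(y)\le f(x-\eta\nabla f_\Lr(x))$ to \eqref{eq:provider} gives
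in the same way
\[
f(z)\le f(x)-\eta\ip{\nabla f(x)}{\nabla f_\Lr(x)}
-\eta\ip{\nabla f(y)}{\nabla f_\Pv(y)}+\eta^2LG^2 .
\]
In either display, the inner product at $y$ has two factors that are $L$-Lipschitz
and bounded by $G$ at $x$ and $y$. Evaluating it at $x$ instead changes it by at most
$2GL\|x-y\|\le2\eta LTG^2$. So in both cases
\[
f(z)\le f(x)-\eta\|\nabla f(x)\|^2+3\eta^2LTG^2 .
\]
Summing over the $R$ rounds proves \eqref{eq:rate}. \qed

\subsection{Proof of Proposition~\ref{prop:example}}

We arrange that, after the first step, the party whose turn it is always sees a tiny
local gradient. Let $f$ be smooth and compactly supported, with $|f'|\le2$ everywhere
and $f(\theta)=-2\theta$ on $[0,1]$. Put $S=T+T'$, $\eta_R=c/\sqrt R$ and
$\varepsilon_R=1/(2SR^2)$. For every $R\ge2$ with $\eta_{R-1}\le1$, define
\[
p_{R,j}=\eta_R\bigl(1+(j-1)\varepsilon_R\bigr),\qquad 1\le j\le RS .
\]
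We have $\eta_R\le p_{R,j}<\eta_R(1+\frac1{2R})<\eta_{R-1}$. Hence these points are
distinct, lie in $(0,1)$, and accumulate only at $0$. Surround them by pairwise
disjoint intervals $[p-\rho_p,p+\rho_p]$ with $0<\rho_p\le p^2/4$.

Take a smooth $\psi$ supported in $[-1,1]$ with $\psi'(0)=1$ and
$|\psi|,|\psi'|\le1$. For $p=p_{R,j}$, let $s_p=1-\varepsilon_R$ if
$(j\bmod S)<T$, and $s_p=-(1-\varepsilon_R)$ otherwise. Set
\[
\varphi(\theta)=\sum_p s_p\,\rho_p\,\psi\Bigl(\frac{\theta-p}{\rho_p}\Bigr),
\qquad f_\Lr=\frac f2+\varphi,\qquad f_\Pv=\frac f2-\varphi .
\]
Away from $0$ the sum is locally finite, so $\varphi$ is smooth there, with
$|\varphi'|\le1$ and $\varphi'(p)=s_p$. On the interval around $p$ we have
$\theta\ge p/2$, so $|\varphi(\theta)|\le\rho_p\le\theta^2$. Outside these intervals
$\varphi$ vanishes. Therefore $\varphi'(0)$ exists and equals $0$. Both local losses
are thus differentiable everywhere, and Assumption~\ref{as:main} holds with $G=2$.

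From $\theta\in[0,1]$, a learner step advances by $\eta_R(1-\varphi'(\theta))$ and a
provider step by $\eta_R(1+\varphi'(\theta))$. Number the steps of the run
$j=0,\dots,RS-1$, so that step $j$ is the learner's exactly when $(j\bmod S)<T$.
Step $0$ goes from $0$ to $p_{R,1}$. Inductively, step $j\ge1$ advances by
$\eta_R\varepsilon_R$ from $p_{R,j}$ to $p_{R,j+1}$, and each phase selects its last
iterate because $f$ is strictly decreasing on $[0,1]$. The whole run therefore stays
in $[0,1]$, where $|f'|=2$. \qed

\begin{remark}
Keep only the terms of $\varphi$ that belong to one value of $R$. The local losses
are then infinitely differentiable, and the run for that $R$ is unchanged. The left
side of \eqref{eq:rate} equals $4$, while the right side is $O(R^{-1/2})$. So
\eqref{eq:rate} needs a hypothesis such as (a) or (b) even for smooth local losses,
and Theorem~\ref{thm:main} admits no rate that depends only on $\Delta$, $L$, $G$,
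$T$ and $T'$.
\end{remark}

\end{document}
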